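# On the equivalence between LPV models with dynamic dependence and LFT models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which Linear Parameter-Varying (LPV) models, with matrices depending on finitely many shifts or derivatives of the scheduling signal, have the same zero-state input-output map as a Linear Fractional Transformation (LFT) model whose uncertainty block is linear in the current scheduling value. The LFT may have any number of states. For rational dependence without poles on an open convex scheduling set, we give necessary and sufficient conditions in both discrete and continuous time. They are decidable when the data are rational numbers. In discrete time, removing the dynamic dependence can require exponentially many extra states. In continuous time extra states never help, and a smooth model can be freed of all derivatives of order above $k$ exactly when its input-output map is continuous in the $C^k$ norm of the scheduling signal.

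## I. Introduction

LPV models are commonly converted to LFTs for controller design [2]. Petreczky, Alkhoury and Mercère [1] give such a conversion for functionally affine LPV (FALPV) models with recognizable nonlinearities, and show that it preserves minimality and input-output equivalence. Their models have *static* dependence: the matrices at time $t$ depend only on the scheduling value $p(t)$.

This paper asks which LPV systems can be converted at all. We consider *dynamic* dependence, on finitely many shifts or derivatives of $p$. Models are compared through their zero-state input-output maps, and the number of states may change freely. The results are as follows.

- In discrete time, for rational dependence without poles, finitely many impulse response coefficients determine which windows of dependence an equivalent rational model can have (Theorem 1). For analytic dependence, finitely many coefficients determine whether an equivalent FALPV exists (Theorem 2).
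- In continuous time, a smooth model is equivalent to an FALPV exactly when its input-output map is continuous under uniformly small perturbations of $p$. No extra states are needed (Theorem 3).
- A continuous-time rational model without poles is equivalent to an LFT exactly when explicit identities hold and an explicit linear differential system has a rational fundamental solution (Theorem 4).

**Motivation.** Dynamic dependence arises whenever one passes between input-output equations and state-space forms, or changes coordinates by a parameter-dependent matrix [3]. Treating the shifts or derivatives of $p$ as new scheduling variables adds uncertainty blocks. It may also require future values or derivatives of a measured signal. It is therefore useful to know whether the dependence belongs to the system or only to its representation.

**Related work.** Minimality and equivalence under dynamic dependence are developed in [3]. Special classes of input-output equations with static realizations are given in [4]. The Hankel criterion of [5] and the results on input-output equations in [6], [7] characterize realizability of maps whose entire impulse response is already assumed to have a static affine or polynomial structure. Freedman and Willems [8] and Delaleau and Respondek [9] characterize when input derivatives can be removed from given nonlinear state equations by a change of coordinates. We know of no earlier decision procedure for LFT realizability under dynamic dependence. Remark 1 gives a closer comparison.

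## II. Definitions and problem formulation

**Notation.** The scheduling set $\mathbb P\subseteq\mathbb R^d$ is open and convex, and $0\in\mathbb P$. Let $J_\ell=\mathbb P\times\mathbb R^{d\ell}$. A function is *regular rational* if it is a quotient of real polynomials whose denominator has no zeros on the domain considered.

### A. LPV models with dynamic dependence

A *model* $\Sigma$ of dimension $n$ is a system
$$x^+=Ax+Bu,\qquad y=Cx+Du,\qquad x(t)\in\mathbb R^n .$$

In *discrete time*, $t\in\mathbb Z$, $x^+(t)=x(t+1)$, and the matrices are fixed functions of $p(t-a),\dots,p(t+b)\in\mathbb P$, where $a,b\ge0$. We call $(a,b)$ the *window* and put $\ell=a+b$.

In *continuous time*, $x^+=\dot x$ and $p$ is a smooth $\mathbb P$-valued signal. The matrices are fixed continuous functions of the jet $(p(t),\dot p(t),\dots,p^{(\ell)}(t))\in J_\ell$. We call $\ell$ the *depth*.

A model is *smooth*, *analytic* or *rational* if its entries are smooth, real-analytic or regular rational. It is *static* if its window is $(0,0)$ or its depth is $0$. Static models are the FALPVs of [1], since the matrix entries can serve as the nonlinearities.

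Two models are *equivalent* if they give the same output from the zero state for every input and scheduling signal. In continuous time this means that they have the same $D$ and the same kernel
$$H(t,s)=C(t)\Phi(t,s)B(s),\qquad s\le t,$$
for every $p$, where $\Phi$ is the transition matrix.

In discrete time we regard the values $\theta_t=p(t)$ as independent variables. Write $A_t$ for $A(\theta_{t-a},\dots,\theta_{t+b})$, and similarly for the other matrices. Put $\Phi(t,s)=A_{t-1}\cdots A_s$ and
$$H(t,t)=D_t,\qquad H(t,s)=C_t\Phi(t,s+1)B_s\quad(s<t).$$
Each $H(t,s)$ is a shift of $h_{t-s}$, where $h_k=H(k,0)$. Equivalence means equality of all the *impulse response coefficients* $h_k$.

### B. Linear fractional models

An *LFT* is a system
$$\begin{bmatrix}x^+\\y\end{bmatrix}=M_0\begin{bmatrix}x\\u\end{bmatrix}+Ew,\qquad z=G\begin{bmatrix}x\\u\end{bmatrix}+Fw,\qquad w=\Delta_{p(t)}z,$$
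with constant matrices and $\Delta_p=\operatorname{diag}(p_1I_{r_1},\dots,p_dI_{r_d})$. We require $I-F\Delta_p$ to be invertible on $\mathbb P$. A model is *LFT-realizable* if it is equivalent to some LFT.

**Lemma 1** (standard, see [2]). *A model is LFT-realizable if and only if it is equivalent to a static rational model.*

The problem is to decide LFT realizability and, more generally, how far the dynamic dependence can be reduced.

## III. Transforming a model with dynamic dependence to an LFT

### A. Discrete time

The *spread* of a nonconstant polynomial is the difference between the last and the first $t$ for which it involves $\theta_t$. For a rational model, write the entries of $h_0,\dots,h_{2(n+\ell)}$ in lowest terms, and define three integers.

- $a_*,b_*\ge0$ are the least integers such that each of these $h_k$ involves only $\theta_{-a_*},\dots,\theta_{k+b_*}$.
- $\ell_*$ is the largest spread of an irreducible factor of their denominators, and $0$ if there is none.

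**Theorem 1.** *A rational discrete-time model is equivalent to a rational model with window $(a',b')$, of some dimension, if and only if*
$$a'\ge a_*,\qquad b'\ge b_*,\qquad a'+b'\ge\ell_* .$$
*In particular, it is LFT-realizable if and only if $a_*=b_*=\ell_*=0$.*

Call $h_k$ *separable* if each of its entries is a finite sum of products $f_0(\theta_0)\cdots f_k(\theta_k)$. A *section* of $h_k$ is a function on $\mathbb P$ obtained from an entry by freezing all but one of the $\theta_t$.

**Theorem 2.** *An analytic discrete-time model is equivalent to a static model if and only if $h_0,\dots,h_{2n+\ell}$ are separable. In that case, let $N$ be the dimension of the space spanned by $1$ and their sections. There is an equivalent static analytic model of dimension at most $nN^\ell$, and it can be taken rational if the given model is rational.*

**Example 1 (Exponentially many states).** Let $d=1$, $\ell\ge1$, $n=2\ell-1$ and $g(\theta,\theta')=\sum_{\nu=0}^{N-1}(\theta\theta')^\nu$. Consider
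$$x_1^+=u,\qquad x_{r+1}^+=\gamma_rx_r\quad(1\le r<n),\qquad y=\gamma_nx_n,$$
where $\gamma_r=1$ for $r<\ell$ and $\gamma_r=g(p(t-\ell),p(t))$ for $r\ge\ell$. The only nonzero coefficient is $h_n=\prod_{r=0}^{\ell-1}g(\theta_r,\theta_{r+\ell})$, so the model is LFT-realizable. As a kernel in its first $\ell$ and last $\ell$ variables, $h_n$ has rank $N^\ell$. A static model factors this kernel through its state space, so it needs at least $N^\ell$ states. Here the bound of Theorem 2 is sharp up to the factor $2\ell-1$.

**Example 2 (The horizon must reach $2n$).** Let
$$x_1^+=\frac{x_n}{1+(p(t)-p(t-1))^2}+u,\qquad x_{r+1}^+=x_r,\qquad y=x_n .$$
All $h_k$ with $k<2n$ are constant, but $h_{2n}=1/(1+(\theta_n-\theta_{n-1})^2)$. Hence $\ell_*=1$, and no LFT or FALPV is equivalent to this model.

### B. Continuous time

For $T>0$ and smooth $p:[0,T]\to\mathbb P$, let $Y_p$ map a continuous input on $[0,T]$ to $y(T)$, with $x(0)=0$. Inputs carry the supremum norm. The model is *$C^k$-continuous* if, for every $T$, the map $p\mapsto Y_p$ is continuous from the $C^k$ norm to the operator norm. Equivalently, $p_\nu\to p$ in $C^k[0,T]$ implies
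$$\|D_\nu(T)-D(T)\|+\int_0^T\|H_\nu(T,s)-H(T,s)\|\,ds\to0, \tag{1}$$
where the index $\nu$ denotes evaluation along $p_\nu$.

**Theorem 3.** *Let $\Sigma$ be a smooth continuous-time model, and let $m$ be the least dimension of an equivalent model of any depth. For each $k\ge0$ the following are equivalent.*

1. *$\Sigma$ is $C^k$-continuous.*
2. *$\Sigma$ is equivalent to a model of depth $k$, of some dimension.*
3. *$\Sigma$ is equivalent to a smooth model of depth $k$ and dimension $m$.*

We next give an algebraic test. Let $\mathbb F$ be the field of real rational functions of the variables $p_i^{(j)}$, $j\ge0$. Put
$$\partial_{ij}=\partial/\partial p_i^{(j)},\qquad \delta=\sum_{i,j}p_i^{(j+1)}\partial_{ij},\qquad \nabla=\delta-A .$$
The *Markov parameters* of $(A,B,C,D)$ are $D$ and $C\nabla^rB$, $r\ge0$. Let $\mathcal R$ be the $\mathbb F$-span of the columns of all $\nabla^rB$, and let $\mathcal N=\{x: C\nabla^rx=0\text{ for all }r\}$. The quadruple induced on $\mathcal R/(\mathcal R\cap\mathcal N)$ is the *reduced form* $\Sigma_0$. It is computed by linear algebra over $\mathbb F$ (Lemma 5), and its entries may have poles.

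For any quadruple, define matrices $\Gamma_{ij}$ by $\Gamma_{ij}=0$ for large $j$ and
$$\Gamma_{i,j-1}=\partial_{ij}A-\delta\Gamma_{ij}+A\Gamma_{ij}-\Gamma_{ij}A,\qquad j\ge1. \tag{2}$$
Put $\nabla_{ij}=\partial_{ij}-\Gamma_{ij}$. We say that *condition $(\mathrm C_k)$* holds if

- the operators $\nabla_{ij}$ with $j\ge k$ commute with each other, and
- $\nabla_{ij}B=0$, $\ \partial_{ij}C+C\Gamma_{ij}=0$ and $\partial_{ij}D=0$ whenever $j>k$.

Only finitely many of these identities are nontrivial.

**Theorem 4.** *Let $\Sigma$ be a rational continuous-time model, with $m$ as in Theorem 3.*

1. *$\Sigma$ is equivalent to a model of depth $k$ if and only if $\Sigma_0$ satisfies $(\mathrm C_k)$.*
2. *$\Sigma$ is LFT-realizable if and only if $\Sigma_0$ satisfies $(\mathrm C_0)$ and the system*
$$\partial_{ij}S=\Gamma_{ij}S\quad\text{for all }i,j, \tag{3}$$
*formed from $\Sigma_0$, has an invertible solution over $\mathbb F$. In that case*
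$$\big(S^{-1}(AS-\delta S),\ S^{-1}B,\ CS,\ D\big), \tag{4}$$
*also formed from $\Sigma_0$, is an equivalent static rational model of dimension $m$. In particular it has no poles in $\mathbb P$.*

**Corollary (Main result).** *For rational models with numerical coefficients in $\mathbb Q$, LFT realizability is decidable in both discrete and continuous time.*

**Example 3 (Three obstructions).** Each of the following state-space models is its own reduced form.

(a) The equation $\ddot y+y=p\,\dot u$ is realized by $\dot x_1=x_2+pu$, $\dot x_2=-x_1-\dot pu$, $y=x_1$. All $\Gamma_{ij}$ vanish and $B$ depends on $\dot p$. Hence there is no static realization of any dimension, although the equation is static and affine in $p$.

(b) For $\dot x=p_1\dot p_2x+u$, $y=x$, we have $\Gamma_{1,0}=0$ and $\Gamma_{2,0}=p_1$. The operators $\nabla_{1,0}$ and $\nabla_{2,0}$ do not commute, so no static realization exists.

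(c) For $\dot x=\frac{c\,\dot p}{2+p}x+u$, $y=x$, on $\mathbb P=(-2,2)$, system (3) gives $S=(2+p)^c$. This model is equivalent to an FALPV for every real $c$, and to an LFT exactly when $c\in\mathbb Z$. Thus continuous-time LFT realizability cannot be described by finitely many polynomial equations and inequalities in the coefficients.

**Remark 1 (Comparison with existing work).** The state space in Lemma 3 is the usual Hankel construction [5]–[7]. What is added in discrete time is the reduction to a finite horizon, together with the classification of windows and the dimension bounds. Condition $(\mathrm C_k)$ is the linear counterpart of the Lie bracket conditions in [8], [9]. The link between commutation and continuity, and the use of fast oscillations to detect brackets, go back to [8], [10], [11]. Those works concern given state equations. Theorems 3 and 4 concern the input-output map, hold on all of $\mathbb P$, and exclude realizations of every dimension. Theorem 4 also separates LFTs from general static models.

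## IV. Proofs

*Proof of Lemma 1.* Eliminating $w$ and $z$ gives the regular rational system matrix $M_0+E\Delta_p(I-F\Delta_p)^{-1}G$.

Conversely, write a regular rational matrix as $P/q$, where $q(0)=1$ and $q$ has no zeros in $\mathbb P$. Sums and products of linear fractional expressions are linear fractional with block triangular $F$, so the determinants $\det(I-F\Delta_p)$ multiply. Hence $P$ and $qI$ have expressions with determinant $1$. Inverting the expression for $qI$ replaces $F$ by $F-GE$, and the determinant becomes $\det(qI)$. Multiplying by the expression for $P$ gives the required LFT. ∎

### A. Discrete time

For analytic $\Sigma$ we work in the field of quotients of analytic functions of finitely many $\theta_t$. For rational $\Sigma$ we work in the field of rational functions.

**Lemma 2.** *Let $\alpha\le\beta$. If $H(t,s)$ involves one of $\theta_\alpha,\dots,\theta_\beta$, then it is a finite sum of terms $UH(t',s')V$, where*
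$$s\le s'\le t'\le t,\qquad t'-s'\le2n+\ell+\beta-\alpha,$$
*and the matrices $U,V$ do not involve $\theta_\alpha,\dots,\theta_\beta$.*

*Proof.* Let $O_\tau^r$ be the span of the rows of $C_j\Phi(j,\tau)$ for $\tau\le j<\tau+r$. Then
$$O_\tau^{r+1}=\operatorname{rowspan}C_\tau+O_{\tau+1}^rA_\tau .$$
The shift is a field automorphism, so $\dim O_\tau^r$ does not depend on $\tau$. Once this dimension fails to increase with $r$, it therefore remains constant. Hence every row of $C_t\Phi(t,\tau)$, $t\ge\tau$, lies in $O_\tau^n$. The coefficients of the linear combination can be chosen in the subfield generated by the entries, which involves only $\theta_j$ with $j\ge\tau-a$.

Dually, every column of $\Phi(\tau,s+1)B_s$, $s<\tau$, is a combination of columns of $\Phi(\tau,s'+1)B_{s'}$ with $\tau-n\le s'<\tau$. The coefficients involve only $\theta_j$ with $j\le\tau-1+b$.

The hypothesis implies $s\le\beta+a$ and $t\ge\alpha-b$. If $t>\beta+a+n$, apply the first statement with $\tau=\beta+a+1$. This replaces $t$ by indices $t'\le\beta+a+n$. If $s<\alpha-b-n$, apply the second statement to each resulting term with $\tau=\alpha-b$. This replaces $s$ by indices $s'\ge\alpha-b-n$. ∎

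**Lemma 3.** *Suppose that every $H(t,s)$ involves only $\theta_{s-a'},\dots,\theta_{t+b'}$. Suppose also that all sections of all $h_k$ lie in an $N$-dimensional space $\Psi$ containing the constants. Then $\Sigma$ is equivalent to a model with window $(a',b')$ and dimension at most $nN^\ell$. Its entries are linear combinations of shifted entries of the $h_k$ with some variables frozen.*

*Proof.* Regard $h_k$ as a function $h$ of the word $\theta_{-a'}\cdots\theta_{k+b'}$ over the alphabet $\mathbb P$. Let $X$ be the real span of the functions $w\mapsto h(vw)u$, defined on words of length $|w|>b'$. Here $|v|>a'$ and $u$ is an input vector.

We first bound $\dim X$. Place the last letter of $v$ at time $-1$. Then $h(vw)=H(t,s)$ with $s<0\le t$, and
$$H(t,s)=\big[C_t\Phi(t,0)\big]\,\big[\Phi(0,s+1)B_s\big].$$
The first factor involves only times $\ge-a$, and the second only times $\le b-1$. Choose points $g_1,\dots,g_N\in\mathbb P$ and a basis $\psi_1,\dots,\psi_N$ of $\Psi$ such that $f=\sum_\mu f(g_\mu)\psi_\mu$ for all $f\in\Psi$. Apply this identity to $H(t,s)$ in each of the $\ell$ shared variables $\theta_{-a},\dots,\theta_{b-1}$, and set the variables outside $vw$ to zero. This expresses $h(vw)$ as a sum of $N^\ell$ terms. Each is a matrix function of $w$ with $n$ columns, times a matrix function of $v$. Thus $\dim X\le nN^\ell$.

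For $|v|=a'+1$ and $|w|=b'+1$, define
$$B'(v)u=h(v\,\cdot)u,\qquad A'(\theta)x=x(\theta\,\cdot),\qquad C'(w)x=x(w),\qquad D'=h_0 .$$
The maps $A'(\theta)$ preserve $X$, and for $k\ge1$
$$C'(\theta_k\cdots\theta_{k+b'})A'(\theta_{k-1})\cdots A'(\theta_1)B'(\theta_{-a'}\cdots\theta_0)=h_k .$$
Choose a basis of $X$ among its generators. The coordinate functionals are linear combinations of evaluations, which gives the last assertion. ∎

*Proof of Theorem 2.* For a static model, $h_0=D(\theta_0)$ and $h_k=C(\theta_k)A(\theta_{k-1})\cdots B(\theta_0)$ are separable.

Conversely, let $\Psi$ be the space in the statement, which is finite-dimensional by separability. Apply Lemma 2 with $\alpha=\beta=r$. If $r\notin[s,t]$, none of the terms $UH(t',s')V$ involves $\theta_r$, so neither does $H(t,s)$. If $r\in[s,t]$, the sections of $H(t,s)$ in $\theta_r$ lie in $\Psi$ whenever the frozen values avoid the zeros of the denominators of $U,V$. Such values are dense, and $\Psi$ is closed under pointwise limits. Hence all sections lie in $\Psi$. Lemma 3 with $a'=b'=0$ completes the proof. ∎

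*Proof of Theorem 1.* For a rational model with window $(a',b')$, the coefficient $h_k$ involves only $\theta_{-a'},\dots,\theta_{k+b'}$. Its denominators divide a product of polynomials of spread at most $a'+b'$. This proves necessity.

Now assume the three inequalities. As in the previous proof, Lemma 2 shows that every $H(t,s)$ involves only $\theta_{s-a'},\dots,\theta_{t+b'}$.

Let $q$ be a common denominator, without zeros, of the entries of $\Sigma$. Let $\mathcal D$ be the finite set of irreducible denominator factors of $h_0,\dots,h_{2(n+\ell)}$, and let $e$ bound their multiplicities. Consider an irreducible denominator factor $f$ of any $H(t,s)$, with first and last times $\alpha,\beta$. It divides a shift of $q$, so $\beta-\alpha\le\ell$. In Lemma 2, $f$ divides no denominator of $U$ or $V$. Therefore $f$ is a shift of a member of $\mathcal D$, up to a constant, and has multiplicity at most $e$.

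In particular $\beta-\alpha\le a'+b'$. Since also $\alpha\ge s-a'$ and $\beta\le t+b'$, the intervals $[\beta-b',\alpha+a']$ and $[s,t]$ meet. So there is $r\in[s,t]$ such that $f$ involves only $\theta_{r-a'},\dots,\theta_{r+b'}$.

Let $Q$ be the product of the $e$-th powers of all shifts of members of $\mathcal D$ that involve only $\theta_{-a'},\dots,\theta_{b'}$. It has no zeros when its arguments lie in $\mathbb P$. The model $(QA,QB,QC,QD)$ has impulse response
$$\widetilde H(t,s)=H(t,s)\prod_{r=s}^tQ_r ,$$
where $Q_r$ is the shift of $Q$ by $r$. By the preceding paragraph, $\widetilde H(t,s)$ is polynomial.

Each scalar variable occurs in a bounded number of the matrix factors of $\widetilde H(t,s)$. The degree of a rational function in one variable, numerator degree minus denominator degree, is additive under products and does not exceed the maximum under sums. Hence the degrees of $\widetilde H(t,s)$ in the individual variables are bounded independently of $t,s$. Lemma 3 now gives a polynomial model with window $(a',b')$ and impulse response $\widetilde H$. Dividing its four matrices by $Q$ gives a rational model equivalent to $\Sigma$. The last assertion follows from Lemma 1. ∎

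### B. Continuous time

A *trajectory* is a smooth $\mathbb P$-valued signal on a compact interval. A model of dimension $m$ is *full* if every trajectory on $[\alpha,\beta]$ has an extension with two properties: the columns of $\Phi(\alpha,s)B(s)$, $s<\alpha$, span $\mathbb R^m$, and the matrices $C(t)\Phi(t,\beta)$, $t>\beta$, have trivial common kernel.

Along such an extension the kernel $H(t,s)$, $s<\alpha$, $t>\beta$, has rank $m$. Hence a full model has the least dimension among all equivalent models. A *change of coordinates* is the transformation (4), with $S$ an invertible matrix function of finitely many derivatives. Smooth changes of coordinates preserve the input-output map and fullness.

**Lemma 4.** *Every smooth model $\Sigma$ is equivalent to a smooth full model $\Sigma_1$. If $\Sigma$ is analytic, $\Sigma_1$ can be taken analytic.*

*Proof.* We use two elementary facts. First, any two jets in $J_\ell$ are joined by a trajectory: cut off their Taylor polynomials near the two endpoints, and take $p=0$ in between.

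Second, suppose that $p$ ends and $\bar p$ begins at time $0$ with the same $\ell$-jet. They can be joined smoothly after an arbitrarily $C^\ell$-small change of either one near $0$. Indeed, extend both smoothly and replace $p$ by $p+\chi(t/\varepsilon)(\bar p-p)$, where $\chi$ is a cutoff equal to $1$ near $0$.

For $\xi\in J_\ell$, let $R(\xi)$ be the span of the columns of $\Phi(t,s)B(s)$, $s<t$, over all trajectories ending at time $t$ with jet $\xi$. Let $K(\xi)$ be the common kernel of $C(t')\Phi(t',t)$, $t'>t$, over all trajectories beginning at time $t$ with jet $\xi$.

By the second fact, the transition matrix of a trajectory from $\xi$ to $\xi'$ maps $R(\xi)$ into $R(\xi')$ and $K(\xi)$ into $K(\xi')$. Transition matrices are invertible, and any two jets are joined in both directions. So these inclusions are equalities.

Fix a trajectory from $\xi_0$ to $\xi'$. Adding a Hermite polynomial that depends linearly on $\xi-\xi'$ gives a trajectory from $\xi_0$ to each nearby $\xi$. Its transition matrix is smooth in $\xi$, and analytic if $\Sigma$ is. Thus $R\cap K\subseteq R$ are smooth, respectively analytic, families of subspaces.

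Let $\Pi_1,\Pi_2,\Pi_3$ be the orthogonal projections onto $R\cap K$, its orthogonal complement in $R$, and $R^\perp$. Transport an adapted basis at $\xi_0$ along the segment to $\xi$ by the equation $S'=(\sum_i\Pi_i'\Pi_i)S$. The result is a basis $S(\xi)$ adapted to the three projections [14, Ch. II, §4], with the same regularity.

In this basis all transition matrices are block upper triangular, and hence so is $A$. The third block of $B$ and the first block of $C$ vanish. The middle blocks, with $D$, define an equivalent model $\Sigma_1$ of depth $\ell+1$.

It remains to prove fullness. Consider a trajectory starting at $\alpha'\le\alpha$, with jets $\xi(t)$. If the columns of $\Phi(\alpha,s)B(s)$ span a proper subspace of $R(\xi(\alpha))$, its pullback to time $\alpha'$ is a proper subspace of $R(\xi(\alpha'))$. By the definition of $R$, we can prepend a trajectory that enlarges the span, modifying only the new piece. Finitely many steps give all of $R(\xi(\alpha))$. Dually, appending trajectories reduces the common kernel to $K(\xi(\beta))$. Passing to the middle block shows that $\Sigma_1$ is full. ∎

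*Proof of Theorem 3.* Clearly 3 implies 2, and 2 implies 1 by Gronwall's inequality. Assume 1 and replace $\Sigma$ by $\Sigma_1$. We show that a smooth change of coordinates gives depth $k$.

Suppose $p_\nu\to p$ in $C^k[\alpha,\beta]$, with $p_\nu=p$ near both endpoints. Extend all these trajectories in the same way, using fullness. Choose finitely many times $t>\beta$ for which the matrices $C(t)\Phi(t,\beta)$ have trivial common kernel, and apply (1) at those times. The parts $s<\alpha$ and $\alpha\le s\le\beta$ of the integral give, respectively,
$$\Phi_\nu(\beta,\alpha)\to\Phi(\beta,\alpha), \tag{5}$$
$$\int_\alpha^\beta\|\Phi_\nu(\beta,s)B_\nu(s)-\Phi(\beta,s)B(s)\|\,ds\to0. \tag{6}$$
Suppose that $A$ has depth $r>k$. Write its arguments as $(\eta,v)$, with $v=p^{(r)}$.

**Step 1: $A$ is affine in $v$.** For $w\in\mathbb R^d$, choose a smooth $1$-periodic $\varphi$ with $\varphi^{(r)}(\tau)=w\sin2\pi\tau$. Take a cutoff $\chi\in C_c^\infty(\alpha,\beta)$, $0\le\chi\le1$, and put
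$$p_\varepsilon(t)=p(t)+\varepsilon^r\chi(t)\varphi(t/\varepsilon). \tag{7}$$
Then $p_\varepsilon\to p$ in $C^{r-1}$. Along $p_\varepsilon$, the matrix $A$ stays bounded and converges weakly to
$$\bar A(t)=\int_0^1A\big(\eta(t),v(t)+\chi(t)w\sin2\pi\tau\big)\,d\tau .$$
By the Arzelà–Ascoli theorem and uniqueness of solutions, the transition matrices converge to that of $\bar A$. By (5), $\bar A$ and $A$ have the same transition matrix on $[\alpha,\beta]$. Let $\chi\to1$ pointwise, and then differentiate in $\beta$ at $\beta=\alpha$. We obtain
$$\int_0^1A(\eta,v+w\sin2\pi\tau)\,d\tau=A(\eta,v)\quad\text{for all }\eta,v,w .$$
Differentiating twice in $w$ at $0$ shows that $A=A_0(\eta)+\sum_iG_i(\eta)v_i$.

**Step 2: the $G_i$ satisfy the integrability condition.** Write $\eta=(\zeta,q)$ with $q=p^{(r-1)}$, and put
$$\Omega_{ij}=\partial_{q_i}G_j-\partial_{q_j}G_i+G_jG_i-G_iG_j .$$
Let $p$ pass through $(\zeta_0,q_0)$ at an interior time $t_0$. For a small $\mathbb R^d$-valued $\varphi\in C_c^\infty(0,\infty)$, consider
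$$p(t)+\varepsilon^{r-1}\varphi\big((t-t_0)/\varepsilon\big).$$
Rescaling time shows that, as $\varepsilon\to0$, its transition matrix tends to $\Phi(\beta,t_0)W(\varphi)\Phi(t_0,\alpha)$. Here $W(\varphi)$ is the total transition matrix of
$$\frac{dx}{d\tau}=\sum_iG_i\big(\zeta_0,q_0+c(\tau)\big)c_i'(\tau)\,x,\qquad c=\varphi^{(r-1)} .$$
For $\varepsilon\le1$, the perturbation has $C^{r-1}$ norm at most that of $\varphi$. So (5), with $\varepsilon$ chosen sufficiently small for each $\nu$, shows that $W(\varphi_\nu)\to I$ whenever $\|\varphi_\nu\|_{C^{r-1}}\to0$.

Fix $i\ne j$ and a nonzero $f\in C_c^\infty(0,1)$. Let $\varphi$ have components $f$ and $f'$ in positions $i$ and $j$, and zero elsewhere. The Peano–Baker expansion gives
$$W(\varphi/\nu)=I+\nu^{-2}\kappa\,\Omega_{ij}(\zeta_0,q_0)+O(\nu^{-3}),\qquad \kappa=\int c_ic_j'=-\int(f^{(r)})^2 .$$
Let $\varphi_\nu$ consist of $\nu^2$ consecutive copies of $\varphi/\nu$. Then $\|\varphi_\nu\|_{C^{r-1}}\to0$, while $W(\varphi_\nu)=W(\varphi/\nu)^{\nu^2}\to\exp(\kappa\Omega_{ij})$. Hence $\exp(\kappa\Omega_{ij})=I$. Scaling $f$ gives this for every $\kappa<0$, so $\Omega_{ij}=0$.

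**Step 3: lowering the depth of $A$.** The variable $q$ ranges over a convex set. By Frobenius' theorem, the linear system $\partial_{q_i}S=G_iS$, $S(\zeta,0)=I$, has a global smooth invertible solution. The corresponding change of coordinates replaces $A$ by $S^{-1}(A_0S-\partial_\zeta S\cdot\dot\zeta)$, which has depth $r-1$. Repeating Steps 1–3, we may assume that $A$ has depth $k$. From now on, $C^k$ convergence of $p_\nu$ implies uniform convergence of $\Phi_\nu$.

**Step 4: the other matrices.** By (6), $B_\nu\to B$ in $L^1(\alpha,\beta)$. If $B$ has depth $r>k$, the perturbation (7) gives
$$\int_\alpha^\beta\!\!\int_0^1\|B(\eta,v+\chi w\sin2\pi\tau)-B(\eta,v)\|\,d\tau\,dt=0 .$$
Since $p,\chi,w$ are arbitrary, $B$ is independent of $v$. By descent, $B$ has depth $k$.

Finally, let $\xi,\xi'$ be jets of high order that agree up to order $k$. By fullness, there is a trajectory $p$ on $[0,T]$ ending with jet $\xi$ such that the columns of $\Phi(T,s)B(s)$ span $\mathbb R^m$. Let $\pi$ be the Taylor polynomial at $T$ with jet $\xi'-\xi$, and put $p_\nu=p+\chi(\nu(t-T))\pi(t)$, with $\chi$ a cutoff equal to $1$ near $0$. Since $\pi=O(|t-T|^{k+1})$, we have $p_\nu\to p$ in $C^k$, and $p_\nu$ ends with jet $\xi'$. Now (1) gives $D(\xi')=D(\xi)$ and $(C(\xi')-C(\xi))\Phi(T,s)B(s)=0$ for all $s$. Thus $C$ and $D$ have depth $k$. ∎

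Let $\mathbb M\supset\mathbb F$ be the field of quotients of analytic functions on the spaces $J_r$, $r\ge0$. A quadruple over $\mathbb F$ or $\mathbb M$ is *reduced* if $\mathcal R$ is the whole space and $\mathcal N=0$. The next lemma is the algebraic form of the classical theory in [12].

**Lemma 5.** *The quadruple induced on $\mathcal R/(\mathcal R\cap\mathcal N)$ is reduced and has the same Markov parameters. A quadruple that is reduced over $\mathbb F$ is reduced over $\mathbb M$. Over either field, two reduced quadruples with the same Markov parameters are related by (4).*

*Proof.* Put $C_0=C$ and $C_{j+1}=\delta C_j+C_jA$. Then
$$\delta(C_jx)=C_{j+1}x+C_j\nabla x. \tag{8}$$
It follows that $\mathcal N=\bigcap_j\ker C_j$. Thus $\mathcal R$ and $\mathcal N$ are $\nabla$-invariant subspaces, which gives the first assertion. Being reduced is a pair of rank conditions on the matrices $\nabla^rB$ and $C_j$, which gives the second. The successive spans stabilize as soon as they fail to grow, so indices below $n$ suffice.

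By (8), the Markov parameters determine all products $C_j\nabla^rB$. For a reduced quadruple they therefore determine all linear relations among the columns of the $\nabla^rB$. Matching these columns in two reduced quadruples defines an isomorphism that intertwines $\nabla$, $B$ and $C$. This is (4). ∎

*Proof of Theorem 4.* Since $[\partial_{ij},\delta]=\partial_{i,j-1}$, recursion (2) says that
$$\nabla_{i,j-1}=[\nabla_{ij},\nabla],\qquad j\ge1. \tag{9}$$
A change of coordinates replaces $\nabla$ by $S^{-1}\nabla S$. The operators $S^{-1}\nabla_{ij}S$ satisfy the corresponding recursion and equal $\partial_{ij}$ for large $j$. So they are the operators of the transformed quadruple. Hence $(\mathrm C_k)$ is invariant under changes of coordinates, whether smooth or over $\mathbb M$.

Let $\Sigma_1$ be the analytic full model of Lemma 4. Along any trajectory,
$$\partial_s^r\big(\Phi(t,s)B(s)\big)\big|_{s=t}=\nabla^rB,\qquad \partial_t^j\big(C(t)\Phi(t,s)\big)\big|_{t=s}=C_j .$$
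In particular, equivalent smooth models have the same Markov parameters. Take a trajectory with the two properties in the definition of fullness, and approximate it by a polynomial trajectory that retains them. Along the latter, $\Phi(\alpha,s)B(s)$ and $C(t)\Phi(t,\beta)$ are analytic in time. Their Taylor coefficients therefore span the same spaces as their values. Thus $\Sigma_1$ is reduced over $\mathbb M$. By Lemma 5, $\Sigma_0$ and $\Sigma_1$ are related by a change of coordinates over $\mathbb M$, and both have dimension $m$.

**Part 1.** Suppose $\Sigma$ is equivalent to a model of depth $k$. By the proof of Theorem 3, a smooth change of coordinates gives $\Sigma_1$ depth $k$. A quadruple of depth $k$ has $\Gamma_{ij}=0$ for $j\ge k$ and satisfies $(\mathrm C_k)$. Hence so do $\Sigma_1$ and $\Sigma_0$.

Conversely, suppose $\Sigma_0$, and hence $\Sigma_1$, satisfies $(\mathrm C_k)$. The matrices $\Gamma_{ij}$ of $\Sigma_1$ are analytic on some $J_r$, which is convex. Frobenius' theorem gives a global analytic invertible $S$ with $\partial_{ij}S=\Gamma_{ij}S$ for $j\ge k$. In the new coordinates $\Gamma_{ij}=0$ for $j\ge k$. Then (2) gives $\partial_{ij}A=0$ for $j>k$, and $(\mathrm C_k)$ gives the same for $B,C,D$. We obtain an equivalent analytic model of depth $k$.

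**Part 2.** Suppose $\Sigma$ is equivalent to a static rational model. For that model $\nabla_{ij}=\partial_{ij}$. Let $V$ be a $\nabla$-invariant subspace over $\mathbb F$. A basis of $V$ involves finitely many variables, so $V$ is invariant under $\partial_{ij}$ for large $j$. By (9) it is invariant under all $\partial_{ij}$. The partial derivatives of a reduced echelon basis of $V$ lie in $V$ and vanish in all pivot positions, so they are zero. Thus $V$ has a constant basis.

Applying this to $\mathcal R$ and $\mathcal R\cap\mathcal N$ gives a reduced quadruple over $\mathbb F$ that is still static. By Lemma 5 it is obtained from $\Sigma_0$ by (4) with an invertible $S$ over $\mathbb F$. Hence $\Sigma_0$ satisfies $(\mathrm C_0)$ and $S^{-1}\nabla_{ij}S=\partial_{ij}$, which is (3).

Conversely, assume $(\mathrm C_0)$ and let $S$ solve (3) over $\mathbb F$. As in Part 1, the quadruple (4) is static. Part 1 also gives a static analytic model equivalent to $\Sigma$. The two are related by a change of coordinates over $\mathbb M$. All $\Gamma_{ij}$ vanish for both, so this change has zero partial derivatives and is constant. Hence (4) is analytic on $\mathbb P$ and equivalent to $\Sigma$.

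Finally, if a quotient $f/g$ of coprime polynomials is analytic at a point, then $g$ divides $f$ in the formal power series ring there. By faithful flatness of completion, it does so in the local polynomial ring. So $g$ does not vanish at that point. Thus (4) is regular rational, and Lemma 1 applies. ∎

*Proof of the Corollary.* In discrete time, $a_*,b_*,\ell_*$ are obtained by computing finitely many rational functions and factoring their denominators. Factoring over $\mathbb Q$ suffices, because conjugate factors involve the same variables. Theorem 1 then gives the answer.

In continuous time, computing $\Sigma_0$ and the $\Gamma_{ij}$, and checking $(\mathrm C_0)$, require only differentiation and linear algebra with rational functions over $\mathbb Q$. If $(\mathrm C_0)$ holds, (3) is an integrable linear system with rational coefficients in finitely many variables. A basis of the rational solutions of such a system can be computed [13], and its size does not change when the field of constants is extended. By Theorem 4, the model is LFT-realizable exactly when that basis has $m$ elements. ∎

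## V. Conclusions

We characterized the rational LPV models with finite dynamic dependence and no poles that have the zero-state input-output map of an LFT. The conditions are decidable for rational data in both time domains. The minimal number of repetitions in the uncertainty block, the complexity of the tests, and equivalence for nonzero initial states are not addressed here.

## References

[1] M. Petreczky, Z. Alkhoury and G. Mercère, "On the equivalence between functionally affine LPV state-space representations and LFT models," arXiv:2505.14993, 2025.

[2] K. Zhou, J. C. Doyle and K. Glover, *Robust and Optimal Control*. Prentice Hall, 1996.

[3] R. Tóth, *Modeling and Identification of Linear Parameter-Varying Systems*. Springer, 2010.

[4] R. Tóth, H. S. Abbas and H. Werner, "On the state-space realization of LPV input-output models: practical approaches," *IEEE Trans. Control Syst. Technol.*, vol. 20, 2012.

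[5] M. Petreczky, R. Tóth and G. Mercère, "Realization theory for LPV state-space representations with affine dependence," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[6] M. Petreczky, G. Mercère and R. Tóth, "Affine LPV systems: realization theory, input-output equations and relationship with linear switched systems," arXiv:1209.0345, 2012.

[7] E. D. Sontag, "Realization theory of discrete-time nonlinear systems: Part I, the bounded case," *IEEE Trans. Circuits Syst.*, vol. 26, 1979.

[8] M. I. Freedman and J. C. Willems, "Smooth representation of systems with differentiated inputs," *IEEE Trans. Autom. Control*, vol. 23, 1978.

[9] E. Delaleau and W. Respondek, "Lowering the orders of derivatives of controls in generalized state space systems," *J. Math. Systems Estim. Control*, vol. 5, 1995.

[10] H. J. Sussmann, "On the gap between deterministic and stochastic ordinary differential equations," *Ann. Probab.*, vol. 6, 1978.

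[11] J. Kurzweil and J. Jarník, "Limit processes in ordinary differential equations," *Z. Angew. Math. Phys.*, vol. 38, 1987.

[12] L. M. Silverman, "Realization of linear dynamical systems," *IEEE Trans. Autom. Control*, vol. 16, 1971.

[13] M. A. Barkatou, T. Cluzeau, C. El Bacha and J.-A. Weil, "Computing closed form solutions of integrable connections," in *Proc. ISSAC*, 2012.

[14] T. Kato, *Perturbation Theory for Linear Operators*. Springer, 1966.
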